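\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{Dimension Reduction in Noise-Free Sampling via Regularized Wasserstein Proximals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider the backwards regularized Wasserstein proximal (BRWP) sampler of Tan, Osher and Li, who conjectured that its regularization parameter $T$ removes directions of small covariance. We prove this for targets that lie within variance $\eps$ of a closed $m$-dimensional manifold in $\R^d$, and we identify the distribution that remains. For small $T>\eps$ and sufficiently many particles, every stable stationary configuration near the manifold has thickness of order $\eps$ up to a logarithm, whereas the target has thickness $\sqrt\eps$. Along the manifold, the configuration approximates an explicit density. When $T\gg\eps$ this is the correct marginal of the target, including the entropy of the directions that were removed. With $N$ particles and a suitable $T$, the Wasserstein error is $O(N^{-1/(4m+4)}\log^2N)$, with an exponent independent of $d$. We also prove that the discrete scheme reaches this density from a random initialization. Finally, we show that $T>2\eps$ is the sharp condition for the thickness of an arbitrary configuration to contract.
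\end{abstract}
\maketitle

\section{Introduction}
Many sampling problems concern a Gibbs distribution $\pi_V\propto\exp(-V)$ whose mass lies in a narrow valley of the potential. Examples include posteriors with weakly identified parameters and molecular systems with stiff bonds. In such problems one wants the distribution along the valley. This is not obtained by restricting $\exp(-V)$ to the valley floor, since wide parts of the valley hold more mass than narrow ones. The missing factor is a determinant of the transverse Hessian \citep{fixman,hwang}. Langevin dynamics recovers it through rapid random motion across the valley \citep{katz}.

Score based particle methods replace the noise by a deterministic repulsion \citep{degond,blob}. \citet{tan} proposed to compute this repulsion from the regularized Wasserstein proximal of the empirical measure, using the kernel formula of \citet{kernel}. For a Gaussian direction of variance $\xi$, and with infinitely many particles, their backwards regularized Wasserstein proximal (BRWP) scheme has stationary variance
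\begin{equation}\label{eq:gauss}
\xi\,(1-T^2/\xi^2)_+ ,
\end{equation}
where $T$ is the regularization parameter. In their non-Gaussian experiments with larger $T$, the particles settled on a line, or on a curve in the valley of $V$. They conjectured that $T$ reduces or removes deviations in directions of small covariance, and asked how the number of particles must grow with the dimension. A further question is whether a collapsed configuration still represents the target.

Subsequent analyses of BRWP treat Gaussian targets \citep{precond}, or the evolution of densities for strongly log-concave targets under regularity assumptions on the iterates \citep{han}. Neither setting covers collapse onto a curved set. For related flows, \citet{agazzi} prove convergence to the heat equation on closed manifolds when the score is smoothed by a Bessel kernel, with a particle estimate on the circle. \citet{ganguly} prove propagation of chaos for normalized Gaussian interactions with the attractive sign. Particle samplers for a prescribed constraint were constructed by \citet{zhang}. In our setting, the algorithm is given neither the manifold nor its dimension.

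In this work, we prove the conjecture for curved valleys and determine what the collapsed particles sample. The transverse fluctuations disappear, but their entropy is retained by the normalizing constant of the proximal kernel. The main result, Theorem~\ref{thm:stable}, describes \emph{every} stable stationary configuration near the valley, however it was reached. It holds down to the threshold predicted by \eqref{eq:gauss}, and the number of particles it requires scales with the dimension of the valley. Theorem~\ref{thm:dynamic} is the counterpart for the iterates from a random initialization. All results concern finitely many particles. We first fix the class of potentials and recall the scheme.

\subsection{Definitions}
\begin{definition}
A \emph{valley potential} is a function $V=U+W/\eps$ with $U,W\in C^\infty(\R^d)$, where $U$ is bounded below, $\nabla^2W$ is bounded, the set $M=\{W=0\}$ is a compact connected smooth submanifold without boundary of dimension $1\le m<d$, and $W\ge c\dist(\cdot,M)^2$ for some $c>0$. For $p\in M$, let $A(p)$ be the restriction of $\nabla^2W(p)$ to the normal space. We normalize $W$ by $\min_p\lambda_{\min}(A(p))=1$.
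\end{definition}

Thus $\eps$ is, to leading order, the largest variance across the valley. For $\theta\in[1,\infty]$, define a probability density on $M$ by
\begin{equation}\label{eq:pitheta}
\pi_\theta\propto e^{-\Phi_\theta},\qquad \Phi_\theta=U+\tfrac12\log\det(A+\theta^{-1}I).
\end{equation}
Functions on $M$ are identified with measures through the Riemannian volume, and $\gW_1$ denotes the Wasserstein-1 distance on $\R^d$. Laplace's method on each normal fibre shows that the projection of $\pi_V$ onto $M$ has density $\pi_\infty(1+O(\sqrt\eps))$, apart from an exponentially small mass far from $M$. The mean distance to $M$ under $\pi_V$ is of order $\sqrt\eps$. Hence
\begin{equation}\label{eq:bias}
\gW_1(\pi_V,\pi_\theta)\le C(\sqrt\eps+\theta^{-1}).
\end{equation}

\subsection{The Particle Scheme}
A \emph{cloud} is a tuple $(x_1,\dots,x_N)$ of points of $\R^d$, not necessarily distinct, with empirical measure $\rho=\frac1N\sum_i\delta_{x_i}$. At unit temperature, the BRWP update with step-size $\eta$ is
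\begin{equation}\label{eq:brwp}
x_i^+=x_i+\eta v_i,\qquad v_i=-\frac12\nabla V(x_i)+\frac1{2T}\sum_jw_{ij}(x_i-x_j),
\end{equation}
where
\[
w_{ij}=\frac{e^{-|x_i-x_j|^2/4T}/Z(x_j)}{\sum_le^{-|x_i-x_l|^2/4T}/Z(x_l)},\qquad
Z(x)=\int_{\R^d}e^{-V(y)/2-|x-y|^2/4T}\,dy .
\]
This is Algorithm~1 of \citet{tan} with $Z$ evaluated exactly, written in the softmax form of \citet{precond}. The cloud after $k$ steps is $(x_i^k)$, with empirical measure $\rho_k$.

\begin{definition}
A cloud is \emph{stationary} if all $v_i$ vanish. A stationary cloud is \emph{stable} if the Jacobian $J=(\partial v_i/\partial x_j)_{i,j}$ has no eigenvalue with real part greater than $T^{-1/2}$.
\end{definition}

This is a weak requirement. It holds for every fixed point of \eqref{eq:brwp} that is linearly stable for some step-size, since $|1+\eta\lambda|\le1$ implies $\Re\lambda\le0$.

For valley potentials we take $\eps\le T\le 1/e$ and write
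\[
\theta=\frac T\eps,\qquad \tau=\frac{\eta}{2\eps},\qquad L=\log\frac NT,\qquad \omega=\sqrt T\,L^3 .
\]
Positive constants $c,C$ may change from line to line. They may depend on $U$, $W$ and a fixed lower bound $\theta_0$ for $\theta$, but not on $\eps,T,N$ or the cloud.

\section{Removing the Narrow Directions}
We begin with stationary clouds, for which dimension reduction holds with any potential. We then consider the iterates, for which the threshold on $T$ is twice as large.

\subsection{Stationary Clouds}
The following is an application of the monotonicity argument of \citet{minty}.

\begin{proposition}\label{prop:graph}
Let $V\in C^2(\R^d)$ be bounded below. Any two particles of a stationary cloud satisfy
\begin{equation}\label{eq:mono}
T\,(\nabla V(x_i)-\nabla V(x_j))\cdot(x_i-x_j)\le|x_i-x_j|^2 .
\end{equation}
Suppose that $T\nabla^2V-I\succeq a_1(I-P)-a_2P$ on a convex set $\Omega$, where $P$ is an orthogonal projection and $a_1,a_2>0$. Then the particles in $\Omega$ lie on a graph over the range of $P$, with Lipschitz constant $\sqrt{a_2/a_1}$.
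\end{proposition}
\begin{proof}
Stationarity says that $x_i-T\nabla V(x_i)=\sum_jw_{ij}x_j$. The right side is the gradient at $x_i$ of the convex function $x\mapsto2T\log\sum_je^{x\cdot x_j/2T-|x_j|^2/4T}/Z(x_j)$. Monotonicity of this gradient gives \eqref{eq:mono}. Integrating the Hessian along the segment from $x_j$ to $x_i$ then gives $a_1|(I-P)(x_i-x_j)|^2\le a_2|P(x_i-x_j)|^2$.
\end{proof}

The hypothesis holds near any point where $d-m$ eigenvalues of $\nabla^2V$ exceed $1/T$, with $P$ of rank $m$. The Lipschitz constant does not depend on $N$, and the threshold $1/T$ agrees with \eqref{eq:gauss}.

\subsection{Gaussian Valley}
Formula \eqref{eq:gauss} suggests that the thickness of a cloud contracts as soon as $\theta>1$. This fails for general clouds, even when the target is Gaussian.

\begin{proposition}\label{prop:two}
Let $V(s,z)=\frac12(s^2+z^2/\eps)$ on $\R^2$, with $\eps\le T<1$ and $\tau\le1$. For every $k$ and every $a>0$,
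\[
\sup\ \max_i|z_i^k|=a\Big(1+\frac{\eta}{2T}(2-\theta)\Big)^k,
\]
where the supremum is over all $N$ and all clouds with $\max_i|z_i^0|\le a$.
\end{proposition}
\begin{proof}[Sketch proof]
The upper bound holds for any stochastic weights. For the lower bound, we build a chain of clusters on alternating sides of the valley, each of which gives almost all of its weight to its predecessor. Appendix~\ref{app:collapse} contains the full proof.
\end{proof}

\subsection{Curved Valley}
Above this second threshold, every cloud near a curved valley collapses. Let $r_k=\max_i\dist(x_i^k,M)$.

\begin{theorem}[Collapse of arbitrary clouds]\label{thm:collapse}
Let $V$ be a valley potential, $\theta\ge\theta_0>2$ and $\tau\|\nabla^2W\|_\infty\le1$. There are $r_*,c,C>0$ such that, if $TL\le c$ and $r_0\le r_*$, then for all $k$ we have $r_k\le r_*$ and
\[
r_k\le(1-c\tau)^kr_0+C\eps L .
\]
\end{theorem}
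\begin{proof}[Sketch proof]
The self-interaction bounds the mean squared range of the weights $w_{ij}$ by $C(TL+r_k^2)$. Curvature perturbs the computation for a straight valley by a term of this size. The details are in Appendix~\ref{app:collapse}.
\end{proof}

\section{Sampling Along the Valley}
We now identify the distribution of the collapsed particles. Three formal steps lead to the answer.

\textbf{The normalizing constant measures the width.} The integral $Z(p)$ extends across the valley, even when all particles lie on its floor. By Laplace's method, $1/Z(p)$ is nearly proportional to
\begin{equation}\label{eq:b}
b(p)=e^{U(p)/2}\det(A(p)+\theta^{-1}I)^{1/2}.
\end{equation}

\textbf{The kernel estimates a density on the manifold.} If the particles have density $q$ on $M$, the denominator of $w_{ij}$ is nearly proportional to $bq$. This needs many particles in each of the roughly $T^{-m/2}$ cells of diameter $\sqrt T$ that cover $M$.

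\textbf{The tangential velocity is a score flow.} The velocity along $M$ becomes $-\frac12\nabla U-\nabla\log(bq)=-\nabla\Phi_\theta-\nabla\log q$, which vanishes at $q=\pi_\theta$.

The second step assumes that the cloud is regular at scale $\sqrt T$. Stationarity does not imply this. For example, placing all particles at one critical point of $V$ gives a stationary cloud.

\subsection{Stable Stationary Clouds}
The main theorem shows that stability supplies the missing regularity.

\begin{theorem}[Classification of stable clouds]\label{thm:stable}
Let $V$ be a valley potential and $\theta\ge\theta_0>1$. Set
\[
\delta=\omega+\begin{cases}(NT^{m/2})^{-1},&\theta_0>2,\\ L\,(NT^{3m/4})^{-1/2},&1<\theta_0\le2.\end{cases}
\]
There are $r_*,c,C>0$ such that, if $L\delta^{1/4}\le c$, then every stable stationary cloud within distance $r_*$ of $M$ satisfies
\[
\frac1N\sum_i\dist(x_i,M)\le C\eps L,\qquad \gW_1(\rho,\pi_\theta)\le CL\delta^{1/4}.
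\]
\end{theorem}
\begin{proof}[Sketch proof]
After a diagonal change of basis, the nonsymmetric part of $J$ is controlled in operator norm if $\theta_0>2$, and in Frobenius norm otherwise. Stability therefore constrains the diagonal blocks of $J$. A weighted trace of these blocks equals a Dirichlet energy of the smoothed cloud, up to small errors, so the cloud oscillates little at scale $\sqrt T$. It follows that the stress carried by the repulsion is nearly isotropic. Force balance then determines the pressure, and the pressure determines the density. Appendix~\ref{app:stable} gives the full proof.
\end{proof}

Combining the theorem with \eqref{eq:bias} gives a rate for the original target.

\begin{corollary}\label{cor:rate}
Let $T=N^{-2/(m+1)}$ and $\eps\le T^2$. For large $N$, every stable stationary cloud within distance $r_*$ of $M$ satisfies
\[
\gW_1(\rho,\pi_V)\le CN^{-1/(4m+4)}\log^2N .
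\]
\end{corollary}

The constant is uniform as $\eps\to0$. No measure with $N$ atoms is closer than $cN^{-1/m}$ to $\pi_\infty$, so the exponent is optimal up to a universal factor.

\begin{remark}
Equivalently, under the hypotheses of Theorem~\ref{thm:stable}, a stationary cloud near $M$ that violates its bounds has an instability with growth rate above $T^{-1/2}$. For a $C^1$ self-map with everywhere invertible differential, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set \citep[Theorem~2]{lee}. Let $\theta_0>2$, and let $\eta$ be so small that Theorem~\ref{thm:collapse} applies and $\eta\|J\|<1$ on its invariant tube. Then, for almost every initial cloud in that tube, the limit of BRWP satisfies the bounds of Theorem~\ref{thm:stable} whenever it exists.
\end{remark}

\subsection{Random Initialization}
The next result does not assume that the iterates converge. We allow two initializations, and constants may now also depend on the initial density and, in case (b), on $\tau$.
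\begin{enumerate}
\item[(a)] \emph{On the valley.} Let $\theta\ge\theta_0>2$, $\tau\|\nabla^2W\|_\infty\le1$ and $\eta\le T^{3/2}$. The particles are i.i.d.\ with a smooth positive density $q_0$ on $M$.
\item[(b)] \emph{In the ambient space.} Let $\eps\le T^2$, and fix $\tau$ with $\tau\|\nabla^2W\|_\infty<1$. Put $\mathcal S(x)=x-\tau\nabla W(x)$. The particles are i.i.d.\ with a smooth density on $\R^d$, positive on $M$ and compactly supported in the basin $\{x:\dist(\mathcal S^kx,M)\to0\}$. Let $q_0$ be the image of this density under $\mathcal S^\infty=\lim_k\mathcal S^k$.
\end{enumerate}
In both cases, let $q_t$ solve the Fokker-Planck equation $\partial_tq=\Delta q+\dv(q\nabla\Phi_\theta)$ on $M$, starting from $q_0$.

\begin{theorem}[Convergence from a random initialization]\label{thm:dynamic}
Let $V$ be a valley potential, assume \textup{(a)} or \textup{(b)}, and set $\delta=\omega+(NT^{m/2})^{-1}$. There are $c,C,\kappa,\lambda>0$ such that, if $\delta\le c$ and $t=k\eta\ge T$, then $r_k\le C\eps L$ and
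\[
\E\,\gW_1(\rho_k,q_t)\le Ce^{Ct}\delta^\kappa,\qquad
\E\,\gW_1(\rho_k,\pi_\theta)\le C\big(e^{-\lambda t}+e^{Ct}\delta^\kappa\big).
\]
\end{theorem}
\begin{proof}[Sketch proof]
After the collapse, the projected particles follow a weighted score scheme on $M$, up to a small error. We compare this scheme with $q_t$ by a modulated energy \citep{serfaty}, as \citet{agazzi} do for a Bessel kernel on the circle. The Gaussian kernel costs a logarithm in the commutator estimate, which produces the exponent $\kappa$. The full proof is in Appendix~\ref{app:dynamic}.
\end{proof}

With the parameters of Corollary~\ref{cor:rate} and $t$ a small multiple of $\log N$, we obtain $\E\,\gW_1(\rho_k,\pi_V)\le CN^{-\kappa'}$ for some $\kappa'>0$, uniformly in $\eps\le T^2$.

\subsection{Example: A Ring of Varying Width}
Let $M$ be a unit circle in $\R^d$ with angle $\varphi$. Take $U=0$, and $W=\frac12e^{1+\cos\varphi}\dist(x,M)^2$ near $M$. The potential is constant on $M$, but the angular marginal of the target tends to the von Mises density
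\[
\pi_\infty(\varphi)\propto\exp\big(-\tfrac{d-1}2\cos\varphi\big).
\]
In the setting of Corollary~\ref{cor:rate}, every particle satisfies $V(x_i)\le C\eps L^2$. Nevertheless, the cloud reproduces this density with error $O(N^{-1/8}\log^2N)$ in each dimension $d$.

The normalizing constant is essential here. Suppose that $Z$ is replaced by a multiple of $e^{-V/2}$, its leading term as $T\to0$ for fixed $V$. Then Theorem~\ref{thm:dynamic}(a) holds with $U$ in place of $\Phi_\theta$, as checked at the end of Appendix~\ref{app:dynamic}. On the ring, the simplified scheme therefore approaches the uniform distribution, and its error does not vanish.

\section{Conclusion}
For valley potentials, BRWP removes the transverse directions when their variance is below $T$, and samples \eqref{eq:pitheta} in the remaining ones. The entropy of the removed directions is retained up to an error of order $\eps/T$. The powers of $T$ in the required number of particles depend only on the dimension of the valley.

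The constants may depend on the ambient dimension. We also assume that $Z$ is evaluated exactly, and the step-size remains at most of order $\eps$. The following questions are left open.

\textbf{Convergence for all time.} Theorem~\ref{thm:dynamic} is informative only up to times of order $\log(1/\delta)$. Theorem~\ref{thm:stable} classifies stable limits, but does not prove that one exists. The normalizing constant breaks the symmetry of the interaction, and we have not excluded periodic motion.

\textbf{Between the two thresholds.} For $1<\theta<2$, stable clouds are collapsed, while some clouds thicken by an arbitrarily large factor. We do not know whether Theorem~\ref{thm:dynamic} extends to this range.

\textbf{Sharp rates.} We do not expect the power $1/4$ in Theorem~\ref{thm:stable} to be optimal, and the exponent $\kappa$ depends on the target and the initialization.

\begin{thebibliography}{99}
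\bibitem[Agazzi et~al.(2026)]{agazzi} A.~Agazzi, G.~Bruno, F.~Pasqualotto, and P.~Rigollet. Quantitative diffusive limits for singular nonlocal transport. arXiv:2609.11837, 2026.
\bibitem[Allard(1986)]{allard} W.~K. Allard. An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled. \emph{Proc. Sympos. Pure Math.}, 44, 1986.
\bibitem[Balagu\'e et~al.(2013)]{balague} D.~Balagu\'e, J.~A. Carrillo, T.~Laurent, and G.~Raoul. Dimensionality of local minimizers of the interaction energy. \emph{Arch. Ration. Mech. Anal.}, 209, 2013.
\bibitem[Berline et~al.(1992)]{bgv} N.~Berline, E.~Getzler, and M.~Vergne. \emph{Heat Kernels and Dirac Operators}. Springer, 1992.
\bibitem[Carrillo et~al.(2019)]{blob} J.~A. Carrillo, K.~Craig, and F.~S. Patacchini. A blob method for diffusion. \emph{Calc. Var. Partial Differential Equations}, 58, 2019.
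\bibitem[Degond \& Mustieles(1990)]{degond} P.~Degond and F.-J. Mustieles. A deterministic approximation of diffusion equations using particles. \emph{SIAM J. Sci. Stat. Comput.}, 11, 1990.
\bibitem[Falconer(1983)]{falconer} K.~J. Falconer. Differentiation of the limit mapping in a dynamical system. \emph{J. London Math. Soc.}, 27, 1983.
\bibitem[Fixman(1974)]{fixman} M.~Fixman. Classical statistical mechanics of constraints: a theorem and application to polymers. \emph{Proc. Natl. Acad. Sci. USA}, 71, 1974.
\bibitem[Ganguly \& Sengupta(2026)]{ganguly} S.~Ganguly and A.~M. Sengupta. Propagation of chaos for normalized Gaussian attention: noncompact laws and joint limits. arXiv:2612.16942, 2026.
\bibitem[Han et~al.(2024)]{han} F.~Han, S.~Osher, and W.~Li. Convergence of noise-free sampling algorithms with regularized Wasserstein proximals. arXiv:2409.01567, 2024.
\bibitem[Hwang(1980)]{hwang} C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. \emph{Ann. Probab.}, 8, 1980.
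\bibitem[Kahan(1973)]{kahan} W.~Kahan. Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$. \emph{Proc. Amer. Math. Soc.}, 39, 1973.
\bibitem[Katzenberger(1991)]{katz} G.~S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.}, 19, 1991.
\bibitem[Lee et~al.(2019)]{lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176, 2019.
\bibitem[Li et~al.(2023)]{kernel} W.~Li, S.~Liu, and S.~Osher. A kernel formula for regularized Wasserstein proximal operators. arXiv:2301.10301, 2023.
\bibitem[Minty(1962)]{minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 1962.
\bibitem[Serfaty(2020)]{serfaty} S.~Serfaty. Mean field limit for Coulomb-type flows. \emph{Duke Math. J.}, 169, 2020.
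\bibitem[Tan et~al.(2023)]{tan} H.~Y. Tan, S.~Osher, and W.~Li. Noise-free sampling algorithms via regularized Wasserstein proximals. arXiv:2308.14945, 2023.
\bibitem[Tan et~al.(2025)]{precond} H.~Y. Tan, S.~Osher, and W.~Li. Preconditioned regularized Wasserstein proximal sampling. arXiv:2509.01685, 2025.
\bibitem[Taylor(2011)]{taylor} M.~E. Taylor. \emph{Partial Differential Equations III}. Second edition, Springer, 2011.
\bibitem[Zhang et~al.(2022)]{zhang} R.~Zhang, Q.~Liu, and X.~T. Tong. Sampling in constrained domains with orthogonal-space variational gradient descent. arXiv:2210.06447, 2022.
\end{thebibliography}

\appendix
\section{Estimates for the kernel and the normalizing constant}
The hypotheses of all three theorems allow us to assume that $T$ and $TL$ are small. Fix $\bar r>0$ such that the nearest point projection $\Pi$ onto $M$ is smooth and Lipschitz within distance $4\bar r$ of $M$. We always take $r_*\le\bar r$, and write $x_i=p_i+z_i$ with $p_i=\Pi x_i$. Let $P_p$ and $P_p^\perp$ be the tangential and normal projections at $p$. For $p,p'\in M$, $z$ normal at $p$, and $u\in\R^d$, Taylor's formula gives
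\begin{equation}\label{eq:geom}
\begin{gathered}
|P_p^\perp(p-p')|\le C|p-p'|^2,\qquad |P_{p'}z|\le C|p-p'||z|,\\
\dist(p+u,M)\le|P_p^\perp u|+C|P_pu|^2,\qquad \nabla W(p+z)=A(p)z+O(|z|^2).
\end{gathered}
\end{equation}

Put $\hat b=(4\pi)^{d/2}T^{m/2}\eps^{(d-m)/2}/Z$, and recall $b$ from \eqref{eq:b}.

\begin{lemma}\label{lem:Z}
For $p\in M$ and any $z\in\R^d$ with $|z|\le\bar r$, we have $\hat b(p+z)\ge c$ and
\[
\Big|\log\frac{\hat b(p+z)}{b(p)}\Big|\le C\Big(T+\frac{|z|^2}T\Big),\qquad
|\nabla\log\hat b(p+z)|\le C\Big(1+\frac{|z|}T\Big).
\]
\end{lemma}
\begin{proof}
Let $x=p+z$ with $|z|\le3\bar r$. The points $y$ outside the tube of radius $4\bar r$ contribute $O(e^{-c/\eps})$ to $Z(x)$. Inside it, $|x-y|\ge c|\Pi x-\Pi y|$ and $W(y)\ge c|y-\Pi y|^2$. Hence $\hat b(x)\ge c$. Restricting the integral to $|\Pi y-p|\le\sqrt T$ and $|y-\Pi y|\le\sqrt\eps$ gives $\hat b(x)\le Ce^{|z|^2/2T}$. This proves the second claim when $|z|\ge\sqrt T$.

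Now let $|z|\le\sqrt T$, and put $\varsigma=\sqrt T+|z|/\sqrt T$. With a local orthonormal normal frame $(n_a)$, substitute
\[
y=p'+\sqrt\eps\sum_a\nu_an_a(p'),\qquad p'=\exp_p(\sqrt Ts),\qquad \xi=(s,\nu),
\]
on the symmetric domain $T|s|^2+\eps|\nu|^2\le c$. The complement contributes $O(e^{-c/T})$ to $1/\hat b$. Including the Jacobian, the integrand of $1/\hat b$ is
\[
(4\pi)^{-d/2}\exp\Big(-\tfrac12U(p)-\tfrac14|s|^2-\tfrac14\nu^\top(A(p)+\theta^{-1}I)\nu+\Psi(\xi)\Big).
\]
Expand $U$, $W$, $|x-y|^2$ and the Jacobian, using $\eps\le T$ and the fact that $W$ vanishes to second order along $M$. This gives $\Psi=\Psi_1+O(\varsigma^2(1+|\xi|)^4)$, where $\Psi_1=O(\varsigma(1+|\xi|)^3)$ is an odd polynomial. If the domain is small enough, then also $|\Psi|\le|\xi|^2/8+C$. Thus
\[
|e^\Psi-1-\Psi_1|\le C\varsigma^2(1+|\xi|)^8e^{|\xi|^2/8}.
\]
The odd term integrates to zero, so $b(p)/\hat b(x)=1+O(\varsigma^2)$. As this ratio is bounded above and below, the second claim follows.

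Finally, $z\mapsto|z|^2/4T-\log(\hat b(p+z)/b(p))$ is convex. For $R\ge T$ it is $O(R^2/T)$ on the ball of radius $2R$, so its gradient is $O(R/T)$ on the ball of radius $R$. Take $R=|z|+T$.
\end{proof}

Write $b_i=\hat b(x_i)$ and $S_i=\sum_jw_{ij}|x_i-x_j|^2$. Apply Jensen's inequality, and keep only the term $l=i$ in the denominator of $w_{ij}$. This gives $e^{S_i/4T}\le\sum_jb_j/b_i$, so
\begin{equation}\label{eq:range}
S_i\le4T\log\big(N\max_jb_j/b_i\big).
\end{equation}

Let $G_t(x)=(4\pi t)^{-m/2}e^{-|x|^2/4t}$ on $\R^d$, and $G=G_T$. For signed measures, define the positive semidefinite form
\[
\langle\nu,\nu'\rangle_G=\iint G(x-y)\,d\nu(x)\,d\nu'(y).
\]
The Fourier transform of $G_{2T}$ is at most a constant times that of $G$. For nonnegative measures and each fixed $j$, it follows that
\begin{equation}\label{eq:moments}
\iint\Big(1+\frac{|x-y|}{\sqrt T}\Big)^jG\,d\nu\,d\nu'\le C\iint G_{2T}\,d\nu\,d\nu'\le C\|\nu\|_G\|\nu'\|_G .
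\end{equation}
For a function $\varphi$ on $M$, substituting $y=\exp_x(\sqrt Ts)$ in a local orthonormal frame gives
\begin{equation}\label{eq:smooth}
\|G*\varphi-\varphi\|_{C^j(M)}\le C\sqrt T\|\varphi\|_{C^{j+1}(M)} .
\end{equation}
Here we use that $|x-\exp_xu|^2-|u|^2$ and its derivatives in $x$ are $O(|u|^4)$. The case $\varphi=1$ implies $\|\varphi\|_G\le C\|\varphi\|_{L^2(M)}$ for every $\varphi$, by Schur's test, and $\nu(M)\le C\|\nu\|_G$ for $\nu\ge0$ on $M$.

\section{Proofs of collapse}\label{app:collapse}
\begin{proof}[Proof of Proposition~\ref{prop:two}]
With $h=\eta/2T$, the update is
\[
s_i^+=(1+h-hT)s_i-h\sum_jw_{ij}s_j,\qquad z_i^+=(1+h-h\theta)z_i-h\sum_jw_{ij}z_j .
\]
Since $h\theta=\tau\le1$, the upper bound follows.

For the lower bound, let $Q\to\infty$ with all other parameters fixed. For $0\le j\le k$, place $n_j$ particles at $(Q^{j+1},(-1)^ja)$, where $n_k=1$ and $2T\log(n_{j-1}/n_j)=Q^{2j+5/2}+O(1)$. Each cluster moves as one point, and its $z$ coordinate stays bounded during the first $k$ steps. We claim that at each of these steps, $s_j/Q^{j+1}$ has a positive limit for every $j$.

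Suppose that this holds at some step. Let $\Omega_{jl}$ be the total weight that a particle of cluster $j$ gives to cluster $l$. Since $\log Z$ is a quadratic polynomial,
\[
2T\log\frac{\Omega_{jl}}{\Omega_{j,l-1}}=-Q^{2l+5/2}+(c_{jl}+o(1))Q^{j+l+2}+O(Q^{2l+2}),\qquad c_{jl}>0 .
\]
For large $Q$, this exceeds $Q$ if $l<j$, and is below $-Q$ if $l\ge j$. Up to an exponentially small error, cluster $j\ge1$ therefore gives all of its weight to cluster $j-1$, and cluster $0$ gives it to itself. The limit of $s_j/Q^{j+1}$ is multiplied by $1+h-hT$ for $j\ge1$, and by $1-hT>0$ for $j=0$. This proves the claim.

In the limit, $z_j^+=(1+h-h\theta)z_j-hz_{j-1}$ for $j\ge1$. By induction, after $l$ steps we have $z_j=(-1)^ja(1+2h-h\theta)^l$ for all $j\ge l$. Take $j=l=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Let $r=r_k\le r_*$ and $y_i=\sum_jw_{ij}(x_i-x_j)$. Lemma~\ref{lem:Z} and \eqref{eq:range} give $|y_i|^2\le S_i\le C(TL+r^2)$. By \eqref{eq:geom}, $|P_{p_i}^\perp y_i|\le2r+CS_i$. The vector $u=x_i^+-p_i$ equals
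\[
u=(I-\tau A(p_i))z_i+\frac\tau\theta y_i+O(\tau\eps+\tau r^2).
\]
Since $0\preceq I-\tau A\preceq(1-\tau)I$ and $\tau\le1$, we obtain
\[
|P_{p_i}^\perp u|\le\Big(1-\tau+\frac{2\tau}\theta\Big)r+C\tau(\eps L+r^2),\qquad |P_{p_i}u|^2\le C\tau(\eps L+r^2).
\]
Hence $r_{k+1}\le(1-\tau(1-2/\theta_0-Cr_*))r_k+C\tau\eps L$ by \eqref{eq:geom}. Choose $r_*$ small and then $TL$ small. The tube is then invariant, and iteration gives the result.
\end{proof}

\section{Proof of the classification of stable clouds}\label{app:stable}
We first show that two integral inequalities determine a measure on $M$. The argument is a quantitative relative of the constancy lemma of \citet{allard}. Differential operators in this lemma are those of $M$.

\begin{lemma}\label{lem:rigid}
Let $\sigma\ge0$ be a nonzero finite measure on $M$. Put $d\Gamma=G(x-y)\,d\sigma(x)\,d\sigma(y)$ and $E=\|\sigma\|_G^2$. Suppose that $\sqrt T\le\delta\le1$, and that for every smooth tangent field $X$,
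\begin{gather}
\int\Big(m-\frac{|x-y|^2}{2T}\Big)d\Gamma\le C\delta E,\label{eq:trace}\\
\Big|\int\Big(\frac{(X(x)-X(y))\cdot(x-y)}{2T}-X(x)\cdot\nabla U(x)\Big)d\Gamma\Big|\le C\delta\|X\|_{C^1}E.\label{eq:virial}
\end{gather}
Then $\varrho=e^{T\Delta}\sigma$ and $\alpha=(E/\int_Me^{-U})^{1/2}$ satisfy $\|\varrho-\alpha e^{-U/2}\|_{L^1}\le C\alpha L\delta^{1/4}$.
\end{lemma}
\begin{proof}
\emph{Isotropy.} For a field of symmetric matrices with $Q(x)=P_xQ(x)P_x$, put
\[
\Lambda(Q)=\int\Big(\Tr Q(x)-\frac{(x-y)^\top Q(x)(x-y)}{2T}\Big)d\Gamma .
\]
By \eqref{eq:trace}, \eqref{eq:geom} and \eqref{eq:moments}, $\Lambda(P)\le C\delta E$. The matrix kernel
\[
2T\nabla_x\nabla_y^\top G(x-y)=\Big(I-\frac{(x-y)(x-y)^\top}{2T}\Big)G(x-y)
\]
is positive semidefinite. For $\|Q\|_\infty\le1$, test it against each column of $R\sigma$, where $R=(2I\pm Q)^{1/2}P$, and sum over the columns. Replacing $R(y)$ by $R(x)$ and using \eqref{eq:moments}, we get $\Lambda(2P\pm Q)\ge-C\sqrt T(1+\|Q\|_{C^1})E$. By homogeneity, for every $Q$,
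\[
|\Lambda(Q)|\le C(\delta\|Q\|_\infty+\sqrt T\|Q\|_{C^1})E .
\]
Take $Q$ to be the symmetrized covariant derivative of $X$. Then $\Tr Q=\dv X$ and
\[
(X(x)-X(y))\cdot(x-y)=(x-y)^\top Q(x)(x-y)+O(\|X\|_{C^2}|x-y|^3).
\]
Thus \eqref{eq:virial} gives
\begin{equation}\label{eq:stein}
\Big|\int(\dv X-X\cdot\nabla U)(x)\,d\Gamma\Big|\le C(\delta\|X\|_{C^1}+\sqrt T\|X\|_{C^2})E .
\end{equation}

\emph{Oscillations at scale $\sqrt T$.} Let $H_t$ be the heat kernel of $M$. Its short time expansion, which may be differentiated in $t$ \citep[Theorem~2.30]{bgv}, gives for small $t$
\[
|(t\partial_t)^j(H_t(x,y)-G_t(x-y))|\le Ct\,(1+G_{2t}(x-y)),\qquad j=0,1 .
\]
Here we use that the squared geodesic distance is $|x-y|^2+O(|x-y|^4)$. By \eqref{eq:moments}, replacing $G$ by $H_T$, or $T\partial_TG$ by $T\partial_TH_T$, changes the pairing of $\nu$ and $\nu'$ by at most $CT\||\nu|\|_G\||\nu'|\|_G$. In particular, $\|\varrho\|_G^2\le C\|\varrho\|_{L^2}^2\le CE$.

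Since $-2T\partial_TG=(m-|x-y|^2/2T)G$, inequality \eqref{eq:trace} becomes
\[
\sum_nT\lambda_ne^{-T\lambda_n}\sigma_n^2\le C\delta E,
\]
where $\lambda_n$ are the eigenvalues of $-\Delta$ and $\sigma_n$ are the coefficients of $\sigma$ in an orthonormal eigenbasis. Using $(1-e^{-s})^2\le s$, we conclude that
\begin{equation}\label{eq:noosc}
\|\sigma-\varrho\|_G^2+T\|\nabla\varrho\|_{L^2}^2\le C\delta E .
\end{equation}

\emph{The pressure.} Put
\[
\Theta=\varrho^2-\alpha^2e^{-U},\qquad \ell=\sqrt T\delta^{-1/4}\in[\sqrt T,1],\qquad g=e^{\ell^2\Delta}\operatorname{sign}\Theta .
\]
Then $|g|\le1$ and $\|g\|_{C^j}\le C\ell^{-j}$. Let $\bar g=\int ge^{-U}/\int e^{-U}$ and $X=e^U\nabla\Delta^{-1}(e^{-U}(g-\bar g))$, so that $\dv X-X\cdot\nabla U=g-\bar g$. For $u$ of mean zero, we use the logarithmic elliptic estimate \citep[Chapter~13]{taylor}
\[
\|\Delta^{-1}u\|_{C^{j+2}}\le C\|u\|_{C^j}\log\big(e+\|u\|_{C^{j+1}}/\|u\|_{C^j}\big).
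\]
It gives $\|X\|_{C^1}\le CL$ and $\|X\|_{C^2}\le CL/\ell$. By \eqref{eq:stein}, $|\langle g\sigma,\sigma\rangle_G-\bar gE|\le CL\delta^{1/4}E$.

Since $G$ and $\sigma$ are nonnegative, $\|g\sigma\|_G^2\le E$. We apply in turn \eqref{eq:noosc}, \eqref{eq:moments} and the comparison with $H_T$:
\begin{align*}
\langle g\sigma,\sigma\rangle_G&=\langle g\sigma,\varrho\rangle_G+O(\sqrt\delta E),\\
\langle g\sigma,\varrho\rangle_G&=\langle\sigma,g\varrho\rangle_G+O(\sqrt TE/\ell),\\
\langle\sigma,g\varrho\rangle_G&=\int g\varrho^2+O(TE).
\end{align*}
As $\bar gE=\alpha^2\int ge^{-U}$, it follows that $|\int g\Theta|\le CL\delta^{1/4}E$. Moreover, \eqref{eq:noosc} gives
\[
\|\Theta\|_{L^1}-\int g\Theta\le\|\Theta-e^{\ell^2\Delta}\Theta\|_{L^1}\le C\ell\|\nabla\Theta\|_{L^1}\le C\ell\sqrt{\delta/T}\,E=C\delta^{1/4}E .
\]
Thus $\|\Theta\|_{L^1}\le CL\delta^{1/4}\alpha^2$. Finally, $|\varrho-\alpha e^{-U/2}|\le C|\Theta|/\alpha$ because $\varrho\ge0$.
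\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Define
\[
\Gamma_{ij}=N^{-2}b_ib_jG(x_i-x_j),\qquad \mu_i=\sum_j\Gamma_{ij},\qquad E_0=\sum_i\mu_i,\qquad \bar x_i=\sum_jw_{ij}x_j .
\]
The matrix $(\Gamma_{ij})$ is positive semidefinite, and $w_{ij}=\Gamma_{ij}/\mu_i$. Stationarity reads
\begin{equation}\label{eq:stat}
T\nabla V(x_i)=x_i-\bar x_i .
\end{equation}

\emph{Step 1: thickness.} For small $r_*$, equation \eqref{eq:stat} gives $|z_i|\le C(\sqrt{S_i}+T)$. At an index maximizing $b_i$, \eqref{eq:range} gives $S_i\le4TL$. Lemma~\ref{lem:Z} then shows that $c\le b_j\le e^{CL}$ for all $j$. Applying \eqref{eq:range} again, we find for all $i$ that
\begin{equation}\label{eq:crude}
S_i\le CTL,\qquad |z_i|\le C\sqrt{TL}.
\end{equation}
Take the scalar product of \eqref{eq:stat} with $z_i$. By \eqref{eq:geom},
\[
\big(\theta(1-C\sqrt{TL})-1\big)|z_i|^2+\sum_jw_{ij}z_i\cdot z_j\le CTL|z_i| .
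\]
The coefficient of $|z_i|^2$ is at least $c\theta$. Multiply by $\mu_i$ and sum. Since $\sum_{i,j}\Gamma_{ij}z_i\cdot z_j\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:L2}
\sum_i\mu_i|z_i|^2\le C\eps^2L^2E_0 .
\end{equation}

\emph{Step 2: counting cells.} Suppose that $|p_i-p_j|\le\sqrt T$, and let $\xi=x_i-x_j$. Then $|P_{p_i}\xi|\le C\sqrt T$, and $T\nabla^2V\succeq\theta(P_{p_i}^\perp-C\sqrt{TL}\,I)$ on the segment between the two particles. By \eqref{eq:mono},
\[
(1-C\sqrt{TL})|\xi|^2-CT\le|\xi|^2/\theta_0,
\]
so $|\xi|\le C\sqrt T$. The cloud therefore splits into at most $CT^{-m/2}$ groups of diameter $C\sqrt T$. In a group $\mathcal I$ we have $w_{ii}\le Cb_i/\sum_{j\in\mathcal I}b_j$. Summing this bound, and applying Cauchy--Schwarz to the masses of the groups, gives
\begin{equation}\label{eq:cells}
\sum_iw_{ii}\le CT^{-m/2},\qquad E_0\ge c .
\end{equation}
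Since $1/N\le Cb_i/N=C(\mu_iw_{ii}/G(0))^{1/2}$, any numbers $u_i$ satisfy
\begin{equation}\label{eq:unweight}
\frac1N\sum_i|u_i|\le C\Big(\sum_i\mu_iu_i^2\Big)^{1/2}.
\end{equation}
Call $i$ \emph{good} if $|z_i|\le T^{3/4}$, and \emph{bad} otherwise. By \eqref{eq:L2}, $\sum_{\rm bad}\mu_i\le C\sqrt TL^2E_0$. With \eqref{eq:crude} and symmetry, this yields
\begin{equation}\label{eq:bad}
\sum_{i\text{ or }j\text{ bad}}\Gamma_{ij}\big(1+|x_i-x_j|^2/T\big)\le C\omega E_0 .
\end{equation}

\emph{Step 3: stability.} For minimizers of an interaction energy, one obtains a second order condition at each point of the support \citep{balague}. We derive a substitute from the spectrum. Let $\Sigma_i=\sum_jw_{ij}(x_j-\bar x_i)(x_j-\bar x_i)^\top$ and $a_{ij}=\sqrt{w_{ij}w_{ji}}$. Differentiate \eqref{eq:brwp} and conjugate by the diagonal matrix $(\sqrt{\mu_i})$. This shows that $2TJ$ is similar to $\tilde J=B+K$, where $B$ is block diagonal and
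\begin{align*}
B_i&=I-T\nabla^2V(x_i)-\Sigma_i/2T,\\
K_{ij}&=-a_{ij}\Big[I+(x_j-\bar x_i)\Big(\frac{x_i-x_j}{2T}+\nabla\log\hat b(x_j)\Big)^{\!\top}\Big].
\end{align*}
The matrix $(a_{ij})$ is positive semidefinite and similar to $(w_{ij})$, so its spectrum lies in $[0,1]$. Also $a_{ij}\le e^{-|x_i-x_j|^2/4T}$. In particular, $a_{ij}\le(T/N)^4$ if $|x_i-x_j|^2>16TL$, and such pairs are negligible in the norm estimates below.

Let $\mathcal N$ be the strictly upper triangular part of a Schur form of $\tilde J$, expressed in the original basis. By stability,
\begin{equation}\label{eq:schur}
\tfrac12(\tilde J+\tilde J^*)\preceq2\sqrt T\,I+\tfrac12(\mathcal N+\mathcal N^*).
\end{equation}
In the Schur basis, $\mathcal N$ is also the strictly upper triangular part of $\tilde J-\tilde J^*=K-K^*$. Therefore
\[
\|\mathcal N\|_F\le\|K-K^*\|_F,\qquad \|\mathcal N\|\le\lceil\log_2(Nd)\rceil\,\|K-K^*\| .
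\]
The second bound is the triangular truncation estimate, used in this way by \citet{kahan}. To see it, split the triangle dyadically into $\lceil\log_2(Nd)\rceil$ families of rectangles, with disjoint rows and columns within each family. We claim that
\begin{equation}\label{eq:Bsum}
\sum_{i\text{ good}}\mu_i\,\lambda_{\max}(B_i)_+\le C\delta E_0 .
\end{equation}

Suppose first that $\theta_0>2$. Theorem~\ref{thm:collapse}, applied with any admissible step-size, gives $|z_i|\le C\eps L$ for all $i$. Hence $|x_i-\bar x_i|\le CTL$ by \eqref{eq:stat}, and $|\nabla\log\hat b(x_i)|\le CL$ by Lemma~\ref{lem:Z}. The block $K_{ij}$ then differs from
\[
K^0_{ij}=-a_{ij}\big[I-(x_i-x_j)(x_i-x_j)^\top/2T\big]
\]
by at most $Ca_{ij}L(|x_i-x_j|+TL)$. Thus $\|K-K^0\|\le C\sqrt TL^{3/2}$. Since $K^0$ is symmetric, \eqref{eq:schur} gives $B+K^0\preceq C\omega I$. Taking diagonal blocks, $\lambda_{\max}(B_i)\le w_{ii}+C\omega$. As $\sum_i\mu_iw_{ii}=\sum_i\Gamma_{ii}\le C/(NT^{m/2})$ and $E_0\ge c$, the claim follows.

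Suppose next that $1<\theta_0\le2$. By \eqref{eq:crude} and Lemma~\ref{lem:Z}, $\|K_{ij}\|\le Ca_{ij}(L+|x_i-x_j|^2/T)$. Since $\sum_{i,j}a_{ij}^2\le\sum_ia_{ii}$, \eqref{eq:cells} gives $\|K\|_F^2\le CL^2T^{-m/2}$. The diagonal blocks of \eqref{eq:schur} now give
\[
\lambda_{\max}(B_i)\le2\sqrt T+\beta_i,\qquad \beta_i\ge0,\qquad \sum_i\beta_i^2\le CL^2T^{-m/2}.
\]
Positive semidefiniteness gives $\mu_i^2\le\Gamma_{ii}E_0$. For good $i$ we have $b_i\le C$, so $\mu_i\le CN^{-1}T^{-m/4}E_0$. Hence
\[
\sum_{i\text{ good}}\mu_i\beta_i\le C\big(N^{-1}T^{-m/4}E_0^2\big)^{1/2}LT^{-m/4}=CL(NT^{3m/4})^{-1/2}E_0 .
\]
This proves \eqref{eq:Bsum} in both cases.

The trace of $B_i$ over the tangent space at $p_i$ is at least $m-S_i/2T-C(T+\theta|z_i|)$. Combining this with \eqref{eq:Bsum}, \eqref{eq:L2} and \eqref{eq:bad}, we obtain
\begin{equation}\label{eq:trace0}
\sum_{i,j}\Gamma_{ij}\Big(m-\frac{|x_i-x_j|^2}{2T}\Big)\le C\delta E_0 .
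\end{equation}

\emph{Step 4: force balance.} Let $X$ be a tangent field. Multiply \eqref{eq:stat} by $\mu_iX(p_i)/T$, sum, and symmetrize:
\[
\sum_i\mu_iX(p_i)\cdot\nabla V(x_i)=\frac1{2T}\sum_{i,j}\Gamma_{ij}(X(p_i)-X(p_j))\cdot(x_i-x_j).
\]
On the left, $P_{p_i}\nabla V(x_i)=P_{p_i}\nabla U(p_i)+O(|z_i|+|z_i|^2/\eps)$. On the right, replacing $x_i-x_j$ by $p_i-p_j$ costs at most $CT^{-1}\|X\|_{C^1}\sum_i\mu_i|z_i|\sqrt{S_i}$. By \eqref{eq:crude} and \eqref{eq:L2},
\begin{equation}\label{eq:virial0}
\Big|\sum_{i,j}\Gamma_{ij}\Big(\frac{(X(p_i)-X(p_j))\cdot(p_i-p_j)}{2T}-X(p_i)\cdot\nabla U(p_i)\Big)\Big|\le C\omega\|X\|_{C^1}E_0 .
\end{equation}

\emph{Step 5: conclusion.} Put $\sigma=\frac1N\sum_{\rm good}b(p_i)\delta_{p_i}$ and $E=\|\sigma\|_G^2$. For good $i,j$, Lemma~\ref{lem:Z} and \eqref{eq:geom} give
\[
b_i=b(p_i)(1+O(\sqrt T)),\qquad |x_i-x_j|^2=|p_i-p_j|^2(1+O(T^{3/4}))+O(T^{3/2}).
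\]
By \eqref{eq:moments}, replacing $(b_i,x_i)$ by $(b(p_i),p_i)$ on good pairs changes $E_0$ and the sum in \eqref{eq:trace0} by $O(\sqrt TE)$. It changes the sum in \eqref{eq:virial0} by $O(\sqrt T\|X\|_{C^1}E)$. The other pairs are controlled by \eqref{eq:bad}. Thus $E=E_0(1+O(\omega))$, and $\sigma$ satisfies the hypotheses of Lemma~\ref{lem:rigid}, with $\alpha\ge c$.

By \eqref{eq:unweight} and \eqref{eq:bad}, the fraction of bad particles is at most $C\alpha\sqrt\omega$. For $\|\varphi\|_{C^1(M)}\le1$, we have $e^{T\Delta}(\varphi/b)=\varphi/b+O(\sqrt T)$. Since $e^{-U/2}/b=e^{-\Phi_\theta}$, Lemma~\ref{lem:rigid} gives
\[
\frac1N\sum_i\varphi(p_i)=\int_M\frac\varphi b\,\varrho+O(\alpha\sqrt\omega)=\alpha\int_M\varphi e^{-\Phi_\theta}+O(\alpha L\delta^{1/4}).
\]
Take $\varphi=1$ and use that $L\delta^{1/4}$ is small. This gives $\alpha\le C$ and $\alpha\int e^{-\Phi_\theta}=1+O(L\delta^{1/4})$. Hence the projected cloud is within $CL\delta^{1/4}$ of $\pi_\theta$ in $\gW_1$. Also $E_0\le C$, so \eqref{eq:L2} and \eqref{eq:unweight} give $\frac1N\sum_i|z_i|\le C\eps L$. Both assertions follow.
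\end{proof}

\section{Proof of convergence from a random initialization}\label{app:dynamic}
In both cases, $\eta\le T^{3/2}$ for small $T$, so $\eta L/T\le\omega$.

\textbf{The initial phase.} We claim that $q_0$ is smooth and positive, and that there is a step $k_0\le T/\eta$ with two properties. First, $r_k\le C\eps L$ for all $k\ge k_0$. Second, $|p_i^{k_0}-p_i'|\le CTL$ for i.i.d.\ points $p_i'$ with law $q_0$. In case (a), take $k_0=0$ and apply Theorem~\ref{thm:collapse}.

In case (b), $\mathcal S$ is a diffeomorphism that contracts the distance to $M$ near $M$. Thus the basin is open, and $\dist(\mathcal S^kx,M)\le Ce^{-ck}$ on its compact subsets. Moreover $\|D\mathcal S(x)\|\le1+C\dist(x,M)$, so products of these differentials along orbits are bounded. By the chain rule and induction, each higher derivative of $\mathcal S^k$ grows at most polynomially in $k$. Since $\mathcal S^{k+1}-\mathcal S^k$ is exponentially small, interpolation shows that $\mathcal S^k$ converges locally in every $C^j$; see also \citet{falconer}. The limit is the identity on $M$ and satisfies $\mathcal S^\infty=\mathcal S^\infty\circ\mathcal S^k$, so it is a submersion onto $M$. Integration over its fibres shows that $q_0$ is smooth and positive.

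Let $k_0=\lceil C_0\log(1/\eps)\rceil$ and $d_k=\max_i|x_i^k-\mathcal S^kx_i^0|$. While $d_k\le1$, the cloud is bounded and $x_i^+=\mathcal S(x_i)+O(\eps/T)$. Therefore
\[
d_{k+1}\le(1+Ce^{-ck}+Cd_k)d_k+C\eps/T .
\]
Since $\eps\le T^2$, the quantity $k_0^2\eps/T$ is small. Induction gives $d_k\le Ck\eps/T\le CTL$ for $k\le k_0$. The cloud thus enters the tube of radius $r_*$ after a bounded number of steps. For large $C_0$, Theorem~\ref{thm:collapse} proves the claim with $p_i'=\mathcal S^\infty x_i^0$. From now on we count steps from $k_0$. This shifts $q_t$ by $O(T)$ in $\gW_1$.

\textbf{The projected scheme.} Put $\sigma=\frac1N\sum_ib(p_i)\delta_{p_i}$ and $f=G*\sigma$. With gradients taken on $M$, we claim that
\begin{equation}\label{eq:reduced}
p_i^+=\exp_{p_i}(\eta u_i),\qquad u_i=-\tfrac12\nabla U(p_i)-\nabla\log f(p_i)+O(\omega),\qquad |u_i|\le C\sqrt{L/T}.
\end{equation}
Let $\tilde w_{ij}\propto b(p_j)G(p_i-p_j)$ have row sums one. Call $(i,j)$ \emph{near} if $|p_i-p_j|^2\le16TL$. The remaining pairs have total weight $O(T^2)$ in each row of $w$ and of $\tilde w$. For near pairs, Lemma~\ref{lem:Z} and \eqref{eq:geom} give $w_{ij}=\tilde w_{ij}(1+O(TL^2))$ and $|P_{p_i}(z_i-z_j)|\le C(TL)^{3/2}$. Hence
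\[
\frac1{2T}P_{p_i}\sum_jw_{ij}(x_i-x_j)=-\nabla\log f(p_i)+O(\sqrt TL^{5/2}).
\]
Also, the tangential part of the ambient gradient of $V$ at $x_i$ is $\nabla U(p_i)+O(TL^2)$, and $|v_i|\le C\sqrt{L/T}$. Taylor's formula for $\Pi$ gives $p_i^+-p_i=\eta P_{p_i}v_i+O(\eta TL|v_i|+\eta^2|v_i|^2)$. This proves \eqref{eq:reduced}.

\textbf{The modulated energy.} By the maximum principle, the spectral gap on $M$ and parabolic regularity, $q_t\ge c$ and $\|q_t/\pi_\theta-1\|_{C^j}\le C_je^{-\lambda t}$, uniformly in $\theta$. The density $q_t$ is transported by
\[
\bar v=-\tfrac12\nabla U-\nabla\log(bq_t)=-\nabla\log(q_t/\pi_\theta),\qquad \|\bar v\|_{C^2}\le Ce^{-\lambda t}.
\]
Define
\[
\zeta=\sigma-bq_t,\quad F=\|\zeta\|_G^2,\quad \bar f=G*(bq_t),\quad \psi=f-\bar f,\quad \chi=\nabla\log\frac f{\bar f},\quad D=\int f|\chi|^2d\sigma .
\]
During one step, move the particles along $c_i(s)=\exp_{p_i}(su_i)$ and replace $q_t$ by $q_{t+s}$, for $0\le s\le\eta$. This defines a function $F(s)$. Assume that $F(0)\le1$, so that $\||\zeta|\|_G\le C$ and $\int f\,d\sigma\le C$.

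By \eqref{eq:smooth} and \eqref{eq:reduced}, $u_i-\bar v(p_i)=-\chi(p_i)+O(\omega)$. We also have $\nabla(b\psi)=b\,(f\chi+\psi\nabla\log(b\bar f))$. Therefore
\begin{equation}\label{eq:Fprime}
\tfrac12F'(0)=\int\big(f\chi+\psi\nabla\log(b\bar f)\big)\cdot(-\chi+O(\omega))\,d\sigma+\int\bar v\cdot(\nabla\psi+\psi\nabla\log b)\,d\zeta .
\end{equation}
Write $G=\gamma*\gamma$ on $\R^d$, with $\gamma$ a positive multiple of $e^{-|x|^2/2T}$, and put $\phi=\gamma*\zeta$. Then $F=\|\phi\|_{L^2(\R^d)}^2$ and $\psi=\gamma*\phi$.

The first integral in \eqref{eq:Fprime} is at most $-D/2+C\int\psi^2f^{-1}d\sigma+C\omega^2$. To handle the denominator, we use a covering argument from kernel regression, which also appears in \citet[Lemma~3.1]{ganguly}. On a cube $\mathcal Q$ of side $\sqrt T$, we have $f\ge cT^{-m/2}\sigma(\mathcal Q)$, so $\int_{\mathcal Q}f^{-1}d\sigma\le CT^{m/2}$. Summing over cubes gives $\gamma*(\sigma/f)\le C\gamma(0)T^{m/2}$. Since $\psi^2\le\|\gamma\|_{L^1}\,\gamma*\phi^2$ and $\|\gamma\|_{L^1}\gamma(0)\le CT^{-m/2}$, we get
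\[
\int\psi^2f^{-1}d\sigma\le CF .
\]

For the second integral, extend $\bar v$ and $\bar v\cdot\nabla\log b$ to a field $X$ and a function $g$ on $\R^d$, with $C^2$ norms at most $Ce^{-\lambda t}$. With ambient derivatives, the integral equals
\[
\int\phi(y)\int\big(X(x)\cdot\nabla\gamma(x-y)+g(x)\gamma(x-y)\big)\,d\zeta(x)\,dy .
\]
Expand $X$ to first order and $g$ to zeroth order at $y$, and use $x_b\partial_a\gamma=-T\partial_a\partial_b\gamma-\delta_{ab}\gamma$. The remainder kernel is at most $C\sqrt T\gamma((x-y)/\sqrt2)$, and it contributes $O(\sqrt T)$ by \eqref{eq:moments}. The main term is
\[
\int\phi\,\big(-X\cdot\nabla\phi-T\nabla X:\nabla^2\phi+(g-\dv X)\phi\big)\,dy\le Ce^{-\lambda t}\big(F+\sqrt F\,\|T\nabla^2\phi\|_{L^2}\big),
\]
where the first summand was integrated by parts. Next,
\[
\int e^{T|\xi|^2/2}|\hat\phi(\xi)|^2d\xi=C\iint G_{T/2}\,d\zeta\,d\zeta\le C\||\zeta|\|_G^2\le C .
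\]
Splitting the frequencies at $T|\xi|^2=4\log(e/F)$ gives $\|T\nabla^2\phi\|_{L^2}\le C\sqrt F\log(e/F)$. Altogether,
\begin{equation}\label{eq:first}
F'(0)\le-D+CF+Ce^{-\lambda t}F\log(e/F)+C\omega .
\end{equation}

\textbf{The discretization error.} We have
\[
F(s)=\frac1{N^2}\sum_{i,j}b(c_i)b(c_j)G(c_i-c_j)-\frac2N\sum_i(b\bar f_{t+s})(c_i)+\int bq_{t+s}\bar f_{t+s}.
\]
By \eqref{eq:smooth}, the last two terms have second derivative $O(1+\max_i|u_i|^2)=O(L/T)$. In the first term, the second derivative of the summand is at most
\[
CT^{-1}(|u_i|^2+|u_j|^2)\,\big(1+|c_i-c_j|^2/T\big)G(c_i-c_j).
\]
Each particle moves by at most $C\omega\sqrt{T/L}$. So $(1+|c_i-c_j|^2/T)G(c_i-c_j)$ is at most $CLG(p_i-p_j)$ for near pairs, and at most $CLG(0)/N$ otherwise. Since $f(p_i)\ge cG(0)/N$ and $|u_i|\le|\chi(p_i)|+C$, we obtain $|F''(s)|\le C(L/T)(D+1)$.

Recall that $\eta L/T\le\omega$ is small. The dissipation in \eqref{eq:first} therefore absorbs the term containing $D$. Let $F_k$ be the energy at step $k$, and $Y_k=F_k+\omega$. Whenever $Y_k\le1$,
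\[
Y_{k+1}\le Y_k\big(1+C\eta+C\eta e^{-\lambda k\eta}\log(e/Y_k)\big).
\]

\textbf{Conclusion.} Put $y_k=\log(e/Y_k)$. Then $y_{k+1}\ge(1-C\eta e^{-\lambda k\eta})y_k-C\eta$ whenever $Y_k\le1$. The product of all these factors is at least some $2\kappa\in(0,1)$, independent of $\eta$. If $Y_0\le1$, we get $y_k\ge2\kappa y_0-Ck\eta$, up to and including the first step at which $Y_k>1$. In every case, and for all $k$,
\[
\min(1,Y_k)\le e^{1+Ck\eta}Y_0^{2\kappa}.
\]

Let $\sigma'=\frac1N\sum_ib(p_i')\delta_{p_i'}$. Independence gives $\E\|\sigma'-bq_0\|_G^2\le C/(NT^{m/2})$. At the initial step,
\[
|b(p_i)\gamma(y-p_i)-b(p_i')\gamma(y-p_i')|\le C\sqrt TL\,\gamma\big((y-p_i')/\sqrt2\big),
\]
so $\|\sigma-\sigma'\|_G\le C\omega\|\sigma'\|_G$ by \eqref{eq:moments}. Hence $\E Y_0\le C\delta$.

For $\|\varphi\|_{C^1(M)}\le1$, \eqref{eq:smooth} gives
\[
\frac1N\sum_i\varphi(p_i)-\int\varphi q_t=\int\frac\varphi b\,d\zeta=\langle\varphi/b,\zeta\rangle_G+O(\sqrt T)=O(\sqrt F+\sqrt T).
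\]
As $r_k\le C\eps L$ and the cloud is bounded, $\gW_1(\rho_k,q_t)\le C\min(1,Y_k)^{1/2}$. Jensen's inequality now gives the first estimate of Theorem~\ref{thm:dynamic}. The second follows from $\gW_1(q_t,\pi_\theta)\le Ce^{-\lambda t}$. \qed

\textbf{The simplified normalizing constant.} Suppose that $Z$ is replaced by a multiple of $e^{-V/2}$ in case (a). Set $\hat b=e^{V/2}$ and $b=e^{U/2}$. While $r_k\le\sqrt\eps$, the function $\hat b$ is bounded above and below on the cloud, so \eqref{eq:range} gives $S_i\le CTL$. Starting from $r_0=0$, the proof of Theorem~\ref{thm:collapse} then keeps $r_k\le C\eps L\le\sqrt\eps$. On this tube, $\hat b(x_i)=b(p_i)(1+O(TL^2))$. This is the only other property of $\hat b$ used above. The theorem therefore holds with $\frac12U+\log b=U$ in place of $\Phi_\theta$.

\end{document}
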